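# How Incompatible Are Local Positivity and the Source Chain Rule?

Claude

*Autonomous unpublished manuscript*

### Stronger No-Go Theorems for Partial Information Decomposition

**Abstract.** A partial information decomposition (PID) divides the information that $n$ sources carry about a target into atoms. Gutknecht proved that for $n\ge3$ nonnegative atoms are incompatible with the source chain rule, a formula that predicts from the atoms how the decomposition changes when some sources become known. Working with finite variables, we strengthen this theorem in three ways under its original hypotheses. First, for every $n\ge3$, no function of the atoms of a nonnegative PID predicts its conditional decomposition. Second, the smallest worst-case error with which a nonnegative PID can obey the rule is $2^{n+O(\log n)}$ bits. Third, if the rule holds exactly, the smallest worst-case total of negative atoms lies between $\lfloor n/3\rfloor/25$ and $n\log_2(2n)$ bits. We then add the assumption that appending sources leaves the redundancies of the original sources unchanged. For such PIDs we determine all relations between the contextual and the conditional decomposition that are compatible with nonnegativity, and we show that every nonnegative one violates the rule by the largest relative amount possible.

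**Keywords:** partial information decomposition; redundant information; source chain rule; local positivity; no-go theorem

## 1 Introduction

Partial information decomposition refines the mutual information between several sources and a target into atoms [1]. Each atom corresponds to a pattern of access, namely a list of the collections of sources that can obtain it [2]. Shannon's quantities do not fix the values of the atoms, so further principles are needed. One of the most common is *local positivity*: no atom should be negative.

Gutknecht [3] examined a principle about conditioning. When some sources, the *context*, are known, the remaining information can be decomposed in two ways. One can regroup the original atoms, which gives the *contextual* decomposition. One can also decompose each conditional distribution and average, which gives the *conditional* decomposition. The *source chain rule* says that the two coincide. The main theorem of [3] is that no locally positive PID on $n\ge3$ sources satisfies this rule. Its proof exhibits a discrepancy of about $0.123$ bits, the same for every $n$.

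That theorem leaves room for compromise. Another formula might predict the conditional decomposition. The rule might hold up to a small error, or hold exactly at the cost of slightly negative atoms. We examine all three possibilities for variables with finite alphabets. The first three results assume nothing beyond the framework of [3].

1. **No other formula works** (Theorem 1). For every $n\ge3$ there are two distributions to which every locally positive PID gives the same atoms but different conditional redundancies. This implies the theorem of [3].
2. **The unavoidable error is exponential** (Theorem 2). The best locally positive PID violates the rule by $2^{n+O(\log n)}$ bits in the worst case. For a one-bit target, the unavoidable error tends to the whole bit as $n$ grows (Proposition 1).
3. **The unavoidable negativity is nearly linear** (Theorem 3). Under the rule, some system of at most $n$ sources has negative atoms totalling $\Omega(n)$ bits. A new measure satisfies the rule with at most $n\log_2(2n)$ bits of negativity, however large the alphabets are.

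The fourth result concerns PIDs whose redundancies are unaffected when further sources are appended. For these, Theorem 4 characterizes all relations between the two decompositions that local positivity permits. It also shows that every locally positive PID of this kind has the same worst-case error, which is the fraction $1-1/\binom{r}{\lfloor r/2\rfloor}$ of the information beyond the context when $r$ sources remain. On the counterexample of [3], the bound $0.123$ improves to the exact value $1/2$.

The closest earlier result is that of [3]. Other incompatibility theorems for local positivity involve the identity property [4] or the target chain rule [5]; see [6] for a survey. Lyu, Clark and Raviv [7] ask whether atoms determine the joint mutual information, a question of the same shape as the one in Theorem 1. Secret sharing was brought into PID by Rauh [8], and we use it throughout. Other borrowed ideas are credited where they appear.

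Section 2 fixes notation and collects tools. Sections 3 to 6 prove the four theorems in turn, and Section 7 discusses what remains open.

## 2 Background

The sources $S_1,\dots,S_n$ and the target $T$ have finite alphabets. Logarithms are binary, $h$ is the binary entropy, and $x^\pm=\max(\pm x,0)$. For collections $a,b\subseteq[n]$ we write $S_a=(S_i)_{i\in a}$, $I(a)=I(S_a;T)$ and $I(a\mid b)=I(S_a;T\mid S_b)$.

### 2.1 Partial information decomposition

A *parthood distribution* is a monotone function $f$ from the subsets of $[n]$ to $\{0,1\}$ with $f(\emptyset)=0$ and $f([n])=1$. These functions form the set $\mathcal B_n$. For $x\in\mathbb R^{\mathcal B_n}$ put
$$x[a_1,\dots,a_m]=\sum_{f:\ f(a_1)=\dots=f(a_m)=1}x(f).$$
By Möbius inversion, these sums determine $x$ [1, 3].

**Definition 1 (PID).** A *PID* assigns to every joint distribution, for every number $n$ of sources, a vector of *atoms* $\Pi\in\mathbb R^{\mathcal B_n}$ with $\Pi[a]=I(a)$ for all $a$. Its *redundancies* are $I_\cap(a_1,\dots,a_m)=\Pi[a_1,\dots,a_m]$. It is *locally positive* (**LP**) if $\Pi\ge0$ for every distribution.

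We do not assume continuity or invariance under relabeling.

### 2.2 Conditioning on sources

Let $c\subsetneq[n]$ be a context and $r=n-|c|$. We write $\mathcal B_r$ for the parthood distributions of the remaining sources. If $f(c)=0$, then $f_c(a):=f(a\cup c)$ belongs to $\mathcal B_r$. For $y\in\mathbb R^{\mathcal B_n}$ let $y_c(g)$ be the sum of $y(f)$ over all $f$ with $f(c)=0$ and $f_c=g$.

**Definition 2 (The two decompositions [3]).** The *contextual decomposition* is $\Pi_c$. The *conditional decomposition* is the PID of the remaining sources under $p(\cdot\mid S_c=z)$, averaged over $z$. Its redundancies are denoted by $I_\cap(a_1,\dots,a_m\mid c)$.

The redundancies of $\Pi_c$ are $I_\cap(a_1\cup c,\dots,a_m\cup c)-I(c)$. For a single collection $a$, both decompositions give $I(a\mid c)$ [3]. For nonempty $a_1,\dots,a_m\subseteq[n]\setminus c$ we define the *gap*
$$\Delta(a_1,\dots,a_m\mid c)=I_\cap(a_1\cup c,\dots,a_m\cup c)-I(c)-I_\cap(a_1,\dots,a_m\mid c).$$
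The *source chain rule* (**SCR**) states that all gaps vanish.

### 2.3 Tools

Let $U(a\setminus b)=I(a)-I_\cap(a,b)$. This is the sum of the atoms with $f(a)=1$ and $f(b)=0$.

**Lemma 1.** *Under LP the following hold.*

1. *$0\le I_\cap(a_1,\dots,a_m)\le\min_iI(a_i)$, and enlarging an argument does not decrease $I_\cap$.*
2. *$U(a_0\setminus a_k)\le\sum_{j=1}^kI(a_{j-1}\mid a_j)$ for all collections $a_0,\dots,a_k$.*
3. *If $U(a\setminus b)=0$, in particular if $I(a\mid b)=0$, then $f(a)\le f(b)$ for every nonzero atom $f$.*

*Proof.* Parts 1 and 3 compare sums of nonnegative terms. For part 2, note that $I(a\mid b)$ is the sum of the atoms with $f(a\cup b)=1$ and $f(b)=0$. An atom with $f(a_0)=1$ and $f(a_k)=0$ has $f(a_{j-1})=1$ and $f(a_j)=0$ for some $j$, so it is counted on the right. ∎

The case $k=1$ of part 2 appears in [5]. A related triangle inequality for one particular measure is proved in [9].

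The next lemma is the standard additive form of secret sharing [10].

**Lemma 2 (Hiding variables in collections).** *Let $V=(V_b)$ be finite variables indexed by some nonempty subsets of $[r]$, and let $W$ be a further variable. There are sources $S_1,\dots,S_r$ such that, for every $a$, the tuple $V_{\subseteq a}=(V_b)_{b\subseteq a}$ is a function of $S_a$, and $S_a$ is independent of $(V,W)$ given $V_{\subseteq a}$.*

*Proof.* Regard $V_b$ as an element of a cyclic group. Split it into $|b|$ shares that are uniform subject to having sum $V_b$, with fresh randomness for each $b$. Give one share to each source in $b$. A proper subset of these shares is uniform and independent of $(V,W)$ and of the shares of the other variables. ∎

We say that $V_b$ is *hidden in* $b$. The law of $W$ given $S_a$ then equals its law given $V_{\subseteq a}$. We always include $T$ in $W$, together with any sources that are added separately.

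For a monotone real function $u$ on the subsets of $[n]$, let $\Lambda_u(f)$ be the length of the set of thresholds $\theta$ with $\{a:u(a)\ge\theta\}=f^{-1}(1)$. Then
$$\Lambda_u\ge0,\qquad \Lambda_u[a_1,\dots,a_m]=\min_iu(a_i)-u(\emptyset).\tag{1}$$
Taking $u=I$ gives the minimum mutual information (MMI) decomposition [11].

Finally, for an outcome $(s,t)$ of positive probability, let $\iota(a)=\log\frac{p(t\mid s_a)}{p(t)}$, so that $\mathbb E\,\iota(a)=I(a)$. For $a\subseteq b$ we have $2^{\iota(a)-\iota(b)}=p(s_b\mid s_a)/p(s_b\mid s_a,t)$. Hence
$$\mathbb E\big[2^{\iota(a)-\iota(b)}\mid S_a,T\big]\le1.\tag{2}$$
Under $p(\cdot\mid S_c=z)$, the corresponding function of the remaining sources is
$$\iota^z(a)=\iota(a\cup c)-\iota(c).\tag{3}$$

## 3 The atoms do not predict conditioning

We first describe distributions on which every locally positive PID obeys the source chain rule. We then give a distribution on which the rule fails and LP fixes every atom. Matching the two yields the theorem.

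### 3.1 Mixtures of access structures

Let $y\ge0$ be a vector on $\mathcal B_n$, and let $\ell\ge1$ be an integer with $\ell\ge\sum_fy(f)$. Take $T$ uniform on $\{0,1\}^\ell$. Independently, draw $G=f$ with probability $y(f)/\ell$, and let $G$ be the zero function otherwise. In every nonempty $b$, hide $V_b=(G,T)$ if $G(b)=1$, and $V_b=(G,*)$ if $G(b)=0$. We call the resulting distribution the *mixture with weights $y$*. It is a variant of Rauh's combinations of secret sharing schemes [8], with the scheme chosen at random.

**Lemma 3.** *The mixture has $I(a)=y[a]$ for all $a$. For every nonempty context $c$ and every locally positive PID, its conditional decomposition is $y_c$.*

*Proof.* A nonempty collection $a$ learns $G$. It learns $T$ if $G(a)=1$, and nothing about $T$ otherwise. This gives $I(a)=y[a]$.

A value $z$ of $S_c$ determines $G$. If $G=0$ or $G(c)=1$, the remaining sources carry no information given $z$, and by LP all their atoms vanish. Otherwise $T$ is uniform given $z$, and a remaining collection $a$ carries $\ell\,G_c(a)$ bits. By Lemma 1(3), the only nonzero atom is then $G_c$, with value $\ell$. Averaging over $z$ gives $y_c$. ∎

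### 3.2 A counterexample

**Example 1.** Let $T$, $E$ and $F$ be independent bits, with $T$ and $E$ uniform and $P(F=1)=\frac13$. Put
$$S_1=T\oplus F,\qquad S_2=\begin{cases}S_1&E=0\\ *&E=1,\end{cases}\qquad S_3=\begin{cases}0&(F,E)=(0,1)\\1&\text{otherwise.}\end{cases}$$
Any further sources are constant. Then
$$I(3)=0,\qquad I(2\mid1)=0,\qquad I(3\mid2)=0,\qquad I(2)=\tfrac12\big(1-h(\tfrac13)\big)>0.\tag{4}$$
The third identity holds because $S_3=1$ when $S_2\ne*$, while on the event $S_2=*$ we have $S_3=F$, which is independent of $T$ there.

Given $S_3=0$, the source $S_2$ is constant. Given $S_3=1$, the bit $F$ is uniform, so $S_1$ is independent of $T$. Thus for each value of the context one of the two sources is useless, although $S_2$ is a degraded version of $S_1$.

### 3.3 The theorem

**Theorem 1 (No exact rule).** *For every $n\ge3$ there are distributions $p$ and $p'$ with a one-bit target such that every locally positive PID has the same atoms on both, while*
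$$I^p_\cap(1,2\mid3)=0,\qquad I^{p'}_\cap(1,2\mid3)=I^{p'}(2\mid3)>0 .$$
*Hence in no locally positive PID is the conditional decomposition a function of the atoms.*

*Proof.* Let $p$ be the distribution of Example 1. Lemma 1(1), applied for each value of $S_3$, gives $I_\cap^p(1,2\mid3)=0$.

By (4) and Lemma 1(3), every nonzero atom satisfies
$$f(3)=0,\qquad f(23)=f(2),\qquad f(12)=f(1),\qquad f(a)=f(a\cap[3]).$$
It is therefore determined by the chain $f(2)\le f(1)\le f(13)\le f(123)=1$. Only four atoms qualify, and the equations $\Pi[a]=I(a)$ force their values to be
$$I(2),\qquad I(1)-I(2),\qquad I(13)-I(1),\qquad I(123)-I(13).$$
Call this vector $y$. The derivation used only the numbers $I(a)$.

Let $p'$ be the mixture with weights $y$ and $\ell=1$. It has the same numbers $I(a)$, so its atoms are again $y$. By Lemma 3, $I^{p'}_\cap(1,2\mid3)$ is the total weight of the $f$ with $f(3)=0$ and $f(13)=f(23)=1$. This weight is $I(2)$, which equals $I(2\mid3)$ by (4). ∎

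The source chain rule expresses conditional redundancy as a sum of atoms, so Theorem 1 implies the theorem of [3]. As in that theorem, only the PIDs of $n$ and $n-1$ sources are involved.

## 4 Keeping local positivity

We now ask how small the gap of a locally positive PID can be. Since both decompositions are nonnegative, $|\Delta|\le H(T)$. We begin by showing that this bound is nearly reached.

### 4.1 A one-bit target

**Proposition 1.** *Let $n\ge4$ and $m=\binom{n-2}{\lfloor(n-2)/2\rfloor}$. There is a distribution with a one-bit target on which every locally positive PID has a gap of at least $1-h\big(\frac1{m+1}\big)$.*

*Proof.* Take independent variables $T$, $C$ and $F$, where $T$ is a uniform bit, $C$ is uniform on $[m]$, and $F$ is a bit with $P(F=1)=\frac1{m+1}$. Let $X_i=*$ if $F=1$ or $C=i$, and $X_i=T$ otherwise. Hide $X_1,\dots,X_m$ in the $\lfloor(n-2)/2\rfloor$-element subsets $a_1,\dots,a_m$ of $[n-2]$. Put $S_{n-1}=T\oplus F$ and $S_n=C$.

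The events $\{F=1\}$ and $\{F=0,C=i\}$ both have probability $\frac1{m+1}$. So given $X_i=*$, the bit $F$ is uniform and independent of $T$. Given $X_i\neq*$, the target is known. Hence $I(\{n-1\}\mid a_i)=0$ for every $i$, and Lemma 1 yields
$$I_\cap(a_1\cup\{n\},\dots,a_m\cup\{n\})\ge I(\{n-1\})=1-h\big(\tfrac1{m+1}\big).$$
The context $S_n$ is independent of $T$. Given $C=i$, the collection $a_i$ carries no information, so the conditional redundancy is zero. ∎

### 4.2 A long chain of variables

For larger targets we apply Lemma 1(2) along a chain of exponential length. We need a chain of variables and a chain of collections to hold them.

**Lemma 4.** *For every $k\ge1$ there are finite variables $T,Z_0,\dots,Z_k$ and a uniform bit $C$, independent of $T$, such that*
$$I(Z_0;T)-\sum_{j=1}^kI(Z_{j-1};T\mid Z_j)-\tfrac12I(Z_0;T\mid C=0)-\tfrac12I(Z_k;T\mid C=1)>\frac k{28}-2.\tag{5}$$

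*Proof.* Let $T,A,B$ be independent standard Gaussian vectors in $\mathbb R^N$, where $N=\lceil k^2/\pi^2\rceil$. We use the familiar Gaussian rotation and set
$$Z_j=T+A\cos\tfrac{j\pi}{2k}+B\sin\tfrac{j\pi}{2k}.$$
Let $C=0$ if $|A|\ge|B|$, and $C=1$ otherwise.

Each $Z_j$ carries $N/2$ bits. The average of $Z_{j-1}$ and $Z_j$ is a sufficient statistic for $T$, with noise variance $\cos^2\frac\pi{4k}$ per coordinate. Since $\tan\frac\pi{4k}\le\frac1k$,
$$I(Z_{j-1};T\mid Z_j)=\tfrac N2\log\big(1+\tfrac12\tan^2\tfrac\pi{4k}\big)\le\frac{N\log e}{4k^2}.$$

Write $\mathbb E[|A|^2\mid C=0]=N+\mu$. The vectors $A'=(A-B)/\sqrt2$ and $B'=(A+B)/\sqrt2$ are independent standard Gaussians, so
$$\mu=\tfrac12\mathbb E\big||A|^2-|B|^2\big|=\mathbb E|\langle A',B'\rangle|=\sqrt{2/\pi}\;\mathbb E|A'|\ge\tfrac2\pi\sqrt N .$$
The last step uses $|A'|\ge\|A'\|_1/\sqrt N$.

Given $C=0$, the density of $A$ is at most twice the standard Gaussian density. Its differential entropy is therefore at least $\frac N2\log2\pi+\frac{\log e}2(N+\mu)-1$. The conditional differential entropy of $Z_0=T+A$ is at most its cross-entropy with the Gaussian of covariance $2\,\mathrm{Id}$, which is $\frac N2\log4\pi+\frac{\log e}4(2N+\mu)$. Subtracting, we get
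$$I(Z_0;T\mid C=0)\le\frac N2-\frac{\log e}{2\pi}\sqrt N+1 .$$
By symmetry, the same bound holds for $I(Z_k;T\mid C=1)$. The left side of (5) is thus at least
$$\log e\,\Big(\frac{\sqrt N}{2\pi}-\frac N{4k}\Big)-1\ \ge\ \log e\,\Big(\frac k{4\pi^2}-\frac1{4k}\Big)-1\ >\ \frac k{28}-2 .$$

Finally, quantize $T$ and the $Z_j$ by finite partitions that refine to generate the Borel sets. Mutual informations converge under such quantization [12]. Each term in (5) is a finite mutual information or a difference of two. The strict inequality therefore persists for a sufficiently fine partition. ∎

**Lemma 5.** *Let $d=\lceil16\log n\rceil$, suppose $r=n-1-d\ge2$, and put $k+1=\binom r{\lfloor r/2\rfloor}$. There is an antichain $a_0,\dots,a_k$ of subsets of $[n-1]$ such that each $a_{j-1}\cup a_j$ contains no member other than $a_{j-1}$ and $a_j$.*

*Proof.* The $\lfloor r/2\rfloor$-subsets of $[r]$ can be listed as $b_0,\dots,b_k$ so that consecutive sets differ by the exchange of one element; this is the revolving-door order [13]. As in [14], give each set the color $\chi(b)=\sum_{i\in b}i \bmod r$. The $\lfloor r/2\rfloor$-subsets of any one set $b_{j-1}\cup b_j$ then have distinct colors.

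For each color $\chi$, choose a uniformly random subset $M_\chi$ of the other $d$ points of $[n-1]$. For three distinct colors, the first set is covered by the other two with probability $(7/8)^d<n^{-3}$. So there is a choice in which no such covering occurs, that is, a cover-free family [15].

Put $a_j=b_j\cup M_{\chi(b_j)}$. These sets form an antichain because the $b_j$ do. If a third set $a_i$ lay in $a_{j-1}\cup a_j$, then $b_i,b_{j-1},b_j$ would have distinct colors and $M_{\chi(b_i)}$ would be covered by the other two sets. This is impossible. ∎

### 4.3 The theorem

Let $\delta_n$ be the infimum, over locally positive PIDs, of the supremum of $|\Delta|$ over all finite distributions of $n$ sources, all contexts and all collections. The argument of [3] gives $\delta_n\ge0.122$ for $n\ge3$.

**Theorem 2 (Optimal error under LP).** *For every $n\ge3$,*
$$\frac{2^n}{112\,n^{17}}-3\ \le\ \delta_n\ \le\ n\,2^{n+1}.$$
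*In particular, $\delta_n=2^{n+O(\log n)}$. Two collections and a binary context suffice for the lower bound.*

*Proof of the lower bound.* If $r<2$ in Lemma 5, the claimed bound is negative. Otherwise, hide the variable $Z_j$ of Lemma 4 in the set $a_j$ of Lemma 5, and let $S_n=C$. Then $I(a_{j-1}\mid a_j)=I(Z_{j-1};T\mid Z_j)$. By Lemma 1,
$$I_\cap(a_0\cup\{n\},a_k\cup\{n\})\ge I_\cap(a_0,a_k)\ge I(Z_0;T)-\sum_jI(Z_{j-1};T\mid Z_j),$$
$$I_\cap(a_0,a_k\mid\{n\})\le\tfrac12I(Z_0;T\mid C=0)+\tfrac12I(Z_k;T\mid C=1).$$
Since $I(\{n\})=0$, the gap exceeds $k/28-2$ by (5). It remains to note that $k+1\ge2^r/(r+1)\ge2^n/(4n^{17})$. ∎

For the upper bound, observe that $\mathbb E\min_i\iota(a_i)$ obeys the chain rule by (3). It need not come from a nonnegative PID, because $\iota$ need not be monotone. We make $\iota$ monotone without changing its mean, using an exchange step of a kind common in discrete convex analysis [16].

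**Lemma 6.** *Every finite distribution admits monotone functions $u_\omega$, one for each outcome $\omega$ of positive probability, such that $u_\omega(\emptyset)=0$, $\mathbb E\,u(a)=I(a)$ for all $a$, and $\mathbb E\|u-\iota\|_\infty\le n2^n$.*

*Proof.* An *edge* is a pair $\eta=(a,b)$ with $b=a\cup\{i\}$ and $i\notin a$. There are $n2^{n-1}$ edges. Write $\nabla u(\eta)=u(b)-u(a)$. Among all families $(u_\omega)$ with $u_\omega(\emptyset)=0$ and $\mathbb E u=I$, choose one that minimizes the continuous and coercive function
$$\Phi(u)=\mathbb E\|u-\iota\|_\infty+3\sum_\eta\mathbb E\,(\nabla u(\eta))^- .$$

Suppose that $\nabla u_\omega(\eta_0)<0$ for some $\omega$ and $\eta_0=(a,b)$. Since $I$ is monotone, some $\omega'$ has $\nabla u_{\omega'}(\eta_0)>0$. Put $D=u_{\omega'}-u_\omega$ and
$$w(x)=\mathbf 1[D(x)\ge D(b)]-\mathbf 1[D(\emptyset)\ge D(b)].$$
Then $w(\emptyset)=0$, $\|w\|_\infty\le1$ and $\nabla w(\eta_0)=1$. Wherever $\nabla w$ is nonzero, $\nabla D$ is nonzero and has the same sign.

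Add $\varepsilon w/p(\omega)$ to $u_\omega$ and subtract $\varepsilon w/p(\omega')$ from $u_{\omega'}$. The constraints still hold. For small $\varepsilon>0$, the two increments on each edge either stay fixed or move toward each other, with the same weighted mean. By convexity, no term $\mathbb E(\nabla u(\eta))^-$ increases, and the term for $\eta_0$ falls by $\varepsilon$. The first part of $\Phi$ rises by at most $2\varepsilon$. So $\Phi$ decreases, a contradiction. Hence every $u_\omega$ is monotone.

By (2) and the inequality $(\log x)^+\le x(\log e)/e$, each edge satisfies $\mathbb E(\nabla\iota(\eta))^-\le(\log e)/e<\frac23$. Therefore $\mathbb E\|u-\iota\|_\infty=\Phi(u)\le\Phi(\iota)\le n2^n$. ∎

*Proof of the upper bound in Theorem 2.* Fix such a family for every distribution and set $\Pi=\mathbb E\Lambda_u$. By (1), this is a locally positive PID. Its redundancies $\mathbb E\min_iu(a_i)$ lie within $n2^n$ of $\mathbb E\min_i\iota(a_i)$. The same holds for each conditional system. By (3),
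$$\mathbb E\min_i\iota(a_i\cup c)=I(c)+\mathbb E\min_i\iota^{S_c}(a_i),$$
so $|\Delta|\le2\cdot n2^n$. ∎

## 5 Keeping the source chain rule

The *negativity* of a PID on a distribution is $\sum_f\Pi(f)^-$. Let $\nu_n$ be the infimum, over PIDs that satisfy the SCR for every number of sources, of the supremum of the negativity over finite distributions with at most $n$ sources.

**Theorem 3 (Optimal negativity under the SCR).** *For every $n\ge3$,*
$$\frac{\lfloor n/3\rfloor}{25}\le\nu_n\le n\log(2n).$$

### 5.1 Many copies of one obstruction

The lower bound uses independent copies of the example of [3]. A single copy may place its negative atoms either before or after conditioning. We therefore condition on a random set of the contexts, which catches both cases.

*Proof of the lower bound.* Let $k=\lfloor n/3\rfloor$, and let $T_j,C_j$ for $j\le k$ be independent uniform bits. The target is $(T_1,\dots,T_k)$. Block $j$ consists of the three sources
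$$X_j=\max(C_j,T_j),\qquad Y_j=\min(C_j,T_j),\qquad C_j .$$
As computed in [3],
$$\kappa:=I(X_j;T_j)+I(Y_j;T_j)-I(X_j,Y_j;T_j)=\tfrac32\big(1-h(\tfrac13)\big)>0.12 .$$

For $J\subseteq[k]$ and a value $z$ of $(C_j)_{j\in J}$, let system $(J,z)$ consist of the remaining sources under the conditional distribution. In it, let $B_j$ be the remaining sources of the blocks before $j$. They determine $T_1,\dots,T_{j-1}$, so $I(B_j)=j-1$. *Layer $j$* is the set of atoms with $f(B_j)=0$ and $f(B_{j+1})=1$. The layers are disjoint. Let $A_j(J,z)$ be the negativity within layer $j$, and $A_j(J)$ its average over $z$.

Fix $j\notin J$. Abbreviate $B_j,X_j,Y_j,C_j$ by $B,X,Y,C$, and write unions by juxtaposition. In system $(J,z)$, the function
$$\psi(f)=f(BXC)f(BYC)-f(BX)-f(BY)+f(BXY)$$
takes values in $\{0,1,2\}$ by monotonicity, and it vanishes outside layer $j$. Summing it against the atoms gives
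$$I_\cap(BXC,BYC)-(j-1+\kappa)\ge-2A_j(J,z).\tag{6}$$

Now condition further on $C=\gamma$. One of $X$ and $Y$ becomes constant; call it $W$. The function $f(BW)-f(BX)f(BY)$ takes values in $\{0,1\}$ and vanishes outside layer $j$. Since $I(BW)=j-1$, the new system satisfies
$$j-1-I_\cap(BX,BY)\ge-A_j\big(J\cup\{j\},(z,\gamma)\big).\tag{7}$$

The source $C$ is independent of the target. By the SCR, the redundancy in (6) is therefore the average over $\gamma$ of the redundancy in (7). Adding the inequalities and averaging over $z$ and $\gamma$ yields
$$2A_j(J)+A_j(J\cup\{j\})\ge\kappa .$$

Let $J$ contain each index independently with probability $\frac13$. Then $\mathbb E\,A_j(J)\ge\kappa/3$ for every $j$. Summing over the layers, we find a system $(J,z)$ with negativity at least $k\kappa/3>k/25$. ∎

### 5.2 A measure with little negativity

Finn and Lizier [17] write pointwise information as a difference of two monotone functions and take minima of each separately. We do the same with a different splitting, a Jordan decomposition along chains, which subtracts much less.

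*Proof of the upper bound.* For each outcome, define
$$v(a)=\max\sum_{i}\big(\iota(b_{i-1})-\iota(b_i)\big)^+,$$
where the maximum runs over chains $a=b_0\subset b_1\subset\dots\subset b_l=[n]$ that add one source at a time. For an edge $(a,b)$ we have $v(a)\ge v(b)+(\iota(a)-\iota(b))^+$. Hence both $\iota-v$ and $-v$ are monotone. Put
$$\Pi=\mathbb E\big[\Lambda_{\iota-v}-\Lambda_{-v}\big].$$
The two functions agree at $\emptyset$, so (1) gives
$$I_\cap(a_1,\dots,a_m)=\mathbb E\Big[\min_i\big(\iota(a_i)-v(a_i)\big)+\max_iv(a_i)\Big].\tag{8}$$
For $m=1$ this equals $I(a_1)$, so $\Pi$ is a PID.

The value $v(a)$ depends only on differences of $\iota$ between supersets of $a$. By (3), its version in a conditional system is $v^z(a)=v(a\cup c)$. Substituting this and (3) into (8) gives the SCR.

The negativity is at most the expected total mass of $\Lambda_{-v}$, which is $\mathbb E\,v(\emptyset)$. For a fixed chain from $\emptyset$ to $[n]$, let $D_i=(\iota(b_{i-1})-\iota(b_i))^+$. By (2),
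$$\mathbb E\big[2^{D_i}\mid S_{b_{i-1}},T\big]\le2 .$$
The earlier terms $D_1,\dots,D_{i-1}$ are functions of $(S_{b_{i-1}},T)$, so $\mathbb E\,2^{D_1+\dots+D_n}\le2^n$. There are $n!$ chains, and Jensen's inequality gives
$$\mathbb E\,v(\emptyset)\le\log(n!\,2^n)\le n\log(2n).$$
The bound increases with $n$, so it also covers systems with fewer sources. ∎

## 6 Marginally consistent decompositions

Definition 1 allows the redundancy of two sources to depend on which other sources are present. Measures such as $I_{\min}$ [1] and MMI do not use this freedom. Removing it leads to exact results.

**Definition 3.** A PID is *marginally consistent* (**MC**) if appending sources $S_{n+1},\dots,S_{n'}$ leaves $I_\cap(a_1,\dots,a_m)$ unchanged for all $a_1,\dots,a_m\subseteq[n]$.

In this section we use LP for every number of sources, as it is defined in [3].

### 6.1 Connecting two equivalent variables

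Under MC, the chain in Lemma 1(2) may consist of appended sources and can be arbitrarily long. The next lemma builds such a chain. One variable is moved slowly into another, while extra traffic conceals the movement. The idea is reminiscent of Brenier's generalized incompressible flows [18].

**Lemma 7.** *Suppose that the finite pairs $(X,T)$ and $(Y,T)$ have the same law. For every $\varepsilon>0$ there are finite variables $Z_0,\dots,Z_k$, jointly distributed with $(X,Y,T)$, such that*
$$I(X;T\mid Z_0)+\sum_{j=1}^kI(Z_{j-1};T\mid Z_j)+I(Z_k;T\mid Y)<\varepsilon .$$

*Proof.* Let the alphabet of $X$ and $Y$ have $q\ge2$ letters. Given $T=t$, let $\gamma_t(x,y)$ be the law of $(X,Y)$, and let $P_t$ be its common marginal. Fix integers $L,k\ge1$. The $Z_j$ will take values $(x,i)$ with $0\le i\le L$. We mix two processes.

*The traveler.* Draw $\tau$ independently and uniformly from $\{1-L,\dots,k+L\}$. At time $j$, the traveler is at $(X,\min(L,\tau-1-j))$ if $j<\tau$, and at $(Y,\min(L,j-\tau))$ if $j\ge\tau$. Given $T=t$, each of its $k$ steps has the same law, namely the following weights divided by $k+2L$:

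- $\gamma_t(x,y)$ for the crossing $(x,0)\to(y,0)$;
- $P_t(x)$ for each direction between $(x,i-1)$ and $(x,i)$;
- $(k-1)P_t(x)$ for staying at $(x,L)$.

*The decoy.* Give the crossing $(x,0)\to(y,0)$ the weight $1-\gamma_t(x,y)$. Give each direction between $(x,i-1)$ and $(x,i)$ the weight $(1-i/L)(q-P_t(x))$. Inflow equals outflow at every state, because the two marginals of $\gamma_t$ agree. The total weight is $D=(q^2-1)L$ for every $t$. So, given $T=t$, there is a stationary Markov chain whose steps have these weights divided by $D$ as their law.

Put $K=k+2L+D$. An independent coin makes $(Z_j)$ follow the decoy with probability $D/K$, and the traveler otherwise. Given $T=t$, each step has weights that sum to $K$. They are $1$ for each crossing, $(k-1)P_t(x)$ for staying at $(x,L)$, and
$$w_t(x,i)=(1-i/L)\,q+(i/L)\,P_t(x)$$
for each direction between $(x,i-1)$ and $(x,i)$.

For any kernel $Q$, the quantity $I(Z_{j-1};T\mid Z_j)$ is at most the expected relative entropy of $p(z_{j-1}\mid z_j,t)$ from $Q(z_{j-1}\mid z_j)$. We choose $Q$ state by state.

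At $Z_j=(x,L)$, both incoming weights are proportional to $P_t(x)$. The law of $Z_{j-1}$ does not depend on $t$, so these states contribute zero.

At $Z_j=(x,i)$ with $i<L$, the weight $\beta=w_t(x,i+1)$ arrives from above and $\alpha=w_t(x,i)$ from below. For $i=0$, the weight $\alpha=q$ is spread evenly over the $q$ crossings. Let $Q$ give probability $\frac12$ to each side, evenly over the crossings if $i=0$. The relative entropy is
$$1-h\Big(\frac\alpha{\alpha+\beta}\Big)\le\Big(\frac{\alpha-\beta}{\alpha+\beta}\Big)^2 .$$
We have $0\le\alpha-\beta\le q/L$ and $\alpha\ge q(L-i)/L$. The state has probability $(\alpha+\beta)/K$, so it contributes at most $q/(KL(L-i))$. Summing over states and steps, and using $k\le K$, we obtain
$$\sum_{j=1}^kI(Z_{j-1};T\mid Z_j)\le\frac{q^2(1+\ln L)}L .$$

Choose $L$ so that this is below $\varepsilon/2$. Each of the events $Z_0\ne(X,L)$ and $Z_k\ne(Y,L)$ has probability at most $(2L+D)/K$. This tends to zero as $k\to\infty$, while the alphabets stay fixed. By Fano's inequality, $H(X\mid Z_0)$ and $H(Z_k\mid Y)$ tend to zero, and they bound the two end terms. ∎

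Call $S_a$ a *garbling* of $S_b$ if some channel turns $S_b$ into a variable $Y$ such that $(Y,T)$ has the law of $(S_a,T)$. The conclusion of the next lemma is one direction of the Blackwell property of Bertschinger et al. [19], who derive it from decision-theoretic assumptions.

**Lemma 8.** *Under LP and MC, if $S_a$ is a garbling of $S_b$, then $U(a\setminus b)=0$.*

*Proof.* Generate $Y$ from $S_b$, so that $I(Y;T\mid S_b)=0$. Apply Lemma 7 with $X=S_a$, and append $Z_0,\dots,Z_k,Y$ as sources. By MC, $U(a\setminus b)$ is unchanged. By Lemma 1(2), it is less than $\varepsilon$. ∎

**Example 2.** In the counterexample of [3], $S_3=C$, $S_1=\max(C,T)$ and $S_2=\min(C,T)$, for independent uniform bits $C$ and $T$. Each of $(S_1,S_3)$ and $(S_2,S_3)$ reveals $T$ with probability $\frac12$ and nothing otherwise, so each is a garbling of the other. By Lemma 8, $I_\cap(13,23)=\frac12$. The context is uninformative and the conditional redundancy is zero. The gap is therefore exactly $\frac12$ for every PID with LP and MC.

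### 6.2 The theorem

For $x\ge0$ on $\mathcal B_r$, let $x^\uparrow=\Lambda_u$ with $u(a)=x[a]$. This is the MMI decomposition with the same mutual informations as $x$. A *relation* is any set $\mathcal R\subseteq\mathbb R^{\mathcal B_r}\times\mathbb R^{\mathcal B_r}$. A PID *obeys* $\mathcal R$ if its pair (contextual decomposition, conditional decomposition) lies in $\mathcal R$ for every finite distribution. The source chain rule corresponds to the diagonal.

**Theorem 4 (Classification under MC).** *Fix a nonempty context $c$ that leaves $r\ge2$ sources, and let $m=\binom r{\lfloor r/2\rfloor}$.*

1. *For every $x\ge0$ there is a distribution on which every PID with LP and MC has conditional decomposition $x$ and contextual decomposition $x^\uparrow$.*
2. *A relation is obeyed by some PID with LP and MC if and only if it contains $(x^\uparrow,x)$ for every $x\ge0$.*
3. *Every locally positive PID satisfies $|\Delta|\le(1-1/m)\,I([n]\mid c)$. There is one distribution, with $I([n]\mid c)=H(T)=1$, on which every PID with LP and MC attains equality.*

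*Proof.* (1) For each $g\in\mathcal B_r$, give the parthood distribution $a\mapsto g(a\setminus c)$ the weight $x(g)$, and call the resulting vector $y$. Then $y_c=x$ and $y[c]=0$. By Lemma 3, the mixture with weights $y$ has conditional decomposition $x$.

In this mixture, a collection $a$ sees $T$ with probability $y[a]/\ell$ and an erasure otherwise. The rest of $S_a$ can be generated from that observation by a channel. Hence $S_a$ is a garbling of $S_b$ whenever $y[a]\le y[b]$. By Lemmas 8 and 1(3), every redundancy equals the smallest mutual information among its arguments. The contextual redundancies are therefore $\min_ix[a_i]$, which are those of $x^\uparrow$.

(2) Necessity follows from part 1. For sufficiency, take MMI, which has LP and MC. Its conditional decomposition is some $x\ge0$ with $x[a]=I(a\mid c)$. Its contextual redundancies are $\min_iI(a_i\cup c)-I(c)=\min_ix[a_i]$. So its pair is $(x^\uparrow,x)$.

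(3) Removing supersets from a list of collections changes neither redundancy. By Sperner's theorem we may thus assume that the list has at most $m$ members. Put $\sigma=I([n]\mid c)$ and $d=\max_i(\sigma-I(a_i\mid c))$. Both decompositions are nonnegative with total $\sigma$. By the union bound, both redundancies lie in the interval $[\max(0,\sigma-md),\ \sigma-d]$. Its length is
$$\min\big(\sigma-d,\ (m-1)d\big)\le(1-1/m)\,\sigma .$$

For equality, let $a_1,\dots,a_m$ be all collections of $\lfloor r/2\rfloor$ remaining sources. Put $g_i(b)=\mathbf 1[b\not\subseteq a_i]$, and let $x$ give weight $1/m$ to each $g_i$. Then $x[a_1,\dots,a_m]=0$, while $x[a_i]=1-1/m$ for every $i$. Apply part 1 with $\ell=1$. ∎

## 7 Discussion

**Keeping local positivity.** The conditional decomposition cannot be computed from the atoms, by the source chain rule or by any other formula. Under MC, the gap is unbounded already for three sources, as one sees by scaling $x$ in Theorem 4. The PID that proves the upper bound in Theorem 2 is therefore not marginally consistent. The inequality $\Delta\ge0$ does survive, since MMI satisfies it. By Theorem 4, any relation between the two decompositions that some PID with LP and MC obeys is also obeyed by MMI.

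**Keeping the source chain rule.** The measure (8) shows that the rule needs only a bounded amount of negativity for each $n$, independently of the alphabets. The amount must nevertheless grow at least linearly in $n$. We make no claim that this measure is marginally consistent, or that its negative atoms have an operational meaning.

**What remains open.** The bounds in Theorem 2 differ by a polynomial factor, and its lower bound is informative only for large $n$. The bounds in Theorem 3 differ by a logarithmic factor. We do not know the exact values of $\delta_3$ or $\nu_3$, or how $\nu_n$ grows when MC is imposed. The upper bounds are proved only for finite alphabets. The lower bounds apply to any PID whose domain includes the finite distributions.

## 8 Conclusion

The conflict between local positivity and the source chain rule persists when the rule is replaced by any other formula in the atoms. The two ways of resolving it have very different worst-case costs on finite alphabets. Nonnegative atoms force an error in the rule that is exponential in the number of sources, whereas the exact rule can be had with a total negativity that is linear up to a logarithmic factor.

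## References

[1] P. L. Williams and R. D. Beer. Nonnegative decomposition of multivariate information. arXiv:1004.2515, 2010.

[2] A. J. Gutknecht, M. Wibral and A. Makkeh. Bits and pieces: understanding information decomposition from part-whole relationships and formal logic. *Proc. R. Soc. A* 477, 2021.

[3] A. J. Gutknecht. Partial information decomposition when some sources are known: a source chain rule and a no-go theorem. arXiv:2610.33743, 2026.

[4] J. Rauh, N. Bertschinger, E. Olbrich and J. Jost. Reconsidering unique information: towards a multivariate information decomposition. *Proc. IEEE ISIT*, 2014.

[5] P. H. Matthias, A. Makkeh, M. Wibral and A. J. Gutknecht. Novel inconsistency results for partial information decomposition. arXiv:2512.16662, 2025.

[6] A. Liardi, K. J. A. Down, G. Blackburne, M. Neri and P. A. M. Mediano. The mathematical landscape of partial information decomposition: a comprehensive review of properties and measures. arXiv:2603.06678, 2026.

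[7] A. Lyu, A. Clark and N. Raviv. Structural impossibility of antichain-lattice partial information decomposition. arXiv:2604.03869, 2026.

[8] J. Rauh. Secret sharing and shared information. arXiv:1706.06998, 2017.

[9] J. Rauh, P. K. Banerjee, E. Olbrich and J. Jost. Unique information and secret key decompositions. *Proc. IEEE ISIT*, 2019.

[10] M. Ito, A. Saito and T. Nishizeki. Secret sharing scheme realizing general access structure. *Proc. IEEE Globecom*, 1987.

[11] A. B. Barrett. Exploration of synergistic and redundant information sharing in static and dynamical Gaussian systems. *Phys. Rev. E* 91, 2015.

[12] R. M. Gray. *Entropy and Information Theory*, 2nd ed. Springer, 2011.

[13] A. Nijenhuis and H. S. Wilf. *Combinatorial Algorithms*, 2nd ed. Academic Press, 1978.

[14] R. L. Graham and N. J. A. Sloane. Lower bounds for constant weight codes. *IEEE Trans. Inf. Theory* 26, 1980.

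[15] W. H. Kautz and R. C. Singleton. Nonrandom binary superimposed codes. *IEEE Trans. Inf. Theory* 10, 1964.

[16] K. Murota. *Discrete Convex Analysis*. SIAM, 2003.

[17] C. Finn and J. T. Lizier. Pointwise partial information decomposition using the specificity and ambiguity lattices. *Entropy* 20, 2018.

[18] Y. Brenier. The least action principle and the related concept of generalized flows for incompressible perfect fluids. *J. Amer. Math. Soc.* 2, 1989.

[19] N. Bertschinger, J. Rauh, E. Olbrich, J. Jost and N. Ay. Quantifying unique information. *Entropy* 16, 2014.
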